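# Blind passive network tomography under link churn

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive tomography for random linear network coding has relied on the receiver knowing the code-books of the internal nodes. We show that this knowledge is unnecessary when edges fail and recover gradually. Consider an acyclic network with $m$ edges whose anonymous nodes use private, fixed, random coefficients. Suppose that at most $k$ edges change state between generations, and that the source sends at least $\max(k,2)$ packets per generation. Every internal node has at least $k+3$ incoming and $k+3$ outgoing edges, of which at least $k+1$ of each kind work at all times. Every edge works more than half of the time. The failure process is independent of the coefficients and otherwise arbitrary, provided that each permitted change of a single edge always has conditional probability at least a known $\delta$. Then a polynomial-time algorithm recovers with high probability, from $O(\delta^{-10}\log(m/\delta))$ received headers, the topology, the internal coding coefficients up to rescaling, and the exact set of failed edges in every generation. A field of size polynomial in $m/\delta$ suffices, and a constant fraction of the edges may be down throughout. For independent Markov edges that change at rate $\Theta(1/m)$, with degrees and generation size at least logarithmic, $O(m^4\log m)$ headers suffice. Conversely, if failures with the same marginal law are drawn afresh in each generation, some of these networks require exponentially many headers over such fields.

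## I. Introduction

Under random linear network coding (RLNC) [2], the packet headers of each generation tell the receiver the linear transform that the network has applied. *Passive tomography* tries to learn the topology and the locations of failures from these transforms.

Yao, Jaggi and Chen [1] gave polynomial-time algorithms for both tasks under random failures. They assume *common randomness*: nodes have identifiers and take their coefficients from code-books known to the receiver. They support this assumption with two negative results. Without it, two failure-free networks can be indistinguishable [1, Theorem 2]. Moreover, recovering the topology from the vectors exposed by random additive errors is as hard as decoding random linear codes [1, Theorem 3].

Common randomness requires prior agreement with every node that might be in the network. Sattari, Fragouli and Markopoulou [5] observed that this blurs the line between passive and active tomography. We ask whether a receiver can dispense with it, and we call tomography without it *blind*. We also ask whether tomography remains tractable when the failed edges far outnumber the min-cut.

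We answer both questions positively for networks under *churn*, in which edges go down and come back a few at a time.

**Toy example for learning a coefficient ratio:** Let node $v$ have four outgoing edges $g_1,\dots,g_4$. Suppose the receiver already knows that a unit symbol on these edges reaches it as $[1\ 0]^T$, $[0\ 1]^T$, $[1\ 1]^T$ and $[1\ 2]^T$. An unknown edge $e$ enters $v$ carrying the header $[1\ 7]$, and $v$ forwards it with private coefficients $2,5,1,1$.

When $e$ fails, the received header changes by $-[4\ 8]^T[1\ 7]$. Many choices of the four coefficients explain this. Now suppose that $g_1$ fails, then $g_2$ fails, and then $e$ recovers. The last change is $+[2\ 3]^T[1\ 7]$. The repeated row $[1\ 7]$ indicates that the first and last changes concern the same edge. Their sum is $-[2\ 5]^T[1\ 7]$, in which $g_3$ and $g_4$ have cancelled. The receiver has learned the ratio $2:5$. $\square$

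There are two obstacles to building an algorithm on this. The network may never revisit an old state, so the vectors that an edge produces keep changing. Also, edges far upstream of $v$ produce the same pattern as $e$, with misleading ratios that can recur as often as the true ones.

### A. Main contributions

- **Blind tomography.** Under the degree and churn assumptions of Section IV, the receiver recovers the topology, the code and the whole failure history in polynomial time (Theorem 3). The nodes run ordinary RLNC with fixed coefficients. Failures may be correlated and non-stationary.
- **A constant fraction of failed edges.** The theorem covers every acyclic network with in- and out-degrees at least four, under a churn process that keeps two incoming and two outgoing edges of each node working (Corollary 7). It also covers slowly varying independent Markov edges when degrees are at least logarithmic (Corollary 8). In both cases $\Theta(m)$ edges are down in a typical generation.
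- **A lower bound without memory.** If failures are independent across generations, blind topology estimation can require $e^{\Omega(m)}$ generations over polynomial-size fields, regardless of computing power (Theorem 9).

Table I compares the settings. The failure models differ, so our theorem does not subsume the results of [1], which need fewer generations and smaller degrees.

**Table I. Passive end-to-end tomography under RLNC** ($C$ packets per generation)

| Work | Receiver knows | Failed edges | Output | Time |
|---|---|---|---|---|
| [3] | Topology and code | $z$ | Failure locations | Exponential in $z$ |
| [4] | Code-books | None | Topology | Exponential |
| [1] | Code-books | Fewer than $C$, memoryless | Topology, failure locations | Polynomial |
| This work | A bound $\delta$ | Up to $\Theta(m)$, changing gradually | Topology, code, failure locations | Polynomial |

### B. Related work

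1. *Passive tomography.* Ho et al. [3] used headers to distinguish failure patterns, and Sharma, Jaggi and Dey [4] used them to distinguish topologies. The closest work is [1]. From it we take impulse response vectors, the column-space test for failed edges, and the plan of growing the graph outward from the receiver. There a proposed edge is checked against the code-books. Here its coefficients must be learned and then checked against later headers. We know of no published algorithm that recovers such networks from the receiver's headers without code-books.

2. *Tomography with cooperation.* The schemes of [5], [6] use designed probes and prescribed node operations. The topology inference of [7] uses the subspaces received at internal nodes.

3. *Related ideas in learning.* Squires et al. [8] recover a latent linear causal model from low-rank differences between interventions and one baseline, assuming that the observation map is injective. Our receiver sees few dimensions and has no baseline. The advantage of random-walk samples over independent samples is familiar from Bshouty et al. [9]. In their model the learner sees the walk, whereas here it is hidden.

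### C. Organization of the paper

Section II describes the model and Section III develops its linear algebra. Section IV gives the algorithm and its analysis. Section V applies it to two churn models, and Section VI proves the lower bound.

## II. Problem Formulation and Preliminaries

### A. Network setting

The network is a delay-free directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$ with $m$ edges. Parallel edges are allowed. The source $s$ has no incoming edges and the receiver $r$ has no outgoing edges. All other nodes are *internal*. The edge sets $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ are the two *sides* of an internal node $v$.

An edge runs from its tail to its head. Edges with the same tail are *siblings*. An edge $y\ne x$ is *downstream* of $x$, and $x$ is *upstream* of $y$, if some path begins with $x$ and ends with $y$.

### B. Transmission via RLNC

In each generation the source has $C$ packets, whose headers form the identity matrix. On $e\in\mathrm{Out}(s)$ it sends their combination with coefficients $\alpha(1,e),\dots,\alpha(C,e)$. On $g\in\mathrm{Out}(v)$, an internal node $v$ sends the combination of its incoming packets with coefficients $\beta(e,g)$, $e\in\mathrm{In}(v)$.

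All coefficients are independent and uniform in $\mathbb F_q$. They are drawn once and are not disclosed. The *weight* of a path $(e_1,\dots,e_j)$ is $\prod_{i<j}\beta(e_i,e_{i+1})$.

### C. Failure model

A *state* is the set $U\subseteq\mathcal E$ of working edges. A failed edge delivers the zero packet. In state $U$ the received headers form an $|\mathrm{In}(r)|\times C$ matrix $T(U)$. Its $(f,i)$ entry is the sum, over paths $(e_1,\dots,e_j=f)$ that start at $s$ and lie in $U$, of $\alpha(i,e_1)$ times the weight of the path.

The network passes through states $U_0,\dots,U_n$, and the receiver sees only $T(U_0),\dots,T(U_n)$. *Step* $\tau$ is the transition from $U_{\tau-1}$ to $U_\tau$, and
$$D_\tau=T(U_\tau)-T(U_{\tau-1}).$$
A step is *single* if exactly one edge changes. We write $U\oplus e$ for $U$ with the status of $e$ reversed. A change of $e$ has sign $\sigma_e=+1$ if it is a repair and $\sigma_e=-1$ if it is a failure.

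Fix $k\ge1$. A state is *admissible* if every side contains at least $k+1$ working edges, and *ample* if every side contains at least $k+3$. The history $U_0,\dots,U_n$ is *regular* if:

- **(R1)** every state is admissible;
- **(R2)** at most $k$ edges change at each step;
- **(R3)** every edge works in more than half of the generations.

The process is *$\delta$-mobile* if
$$\Pr[\,U_{\tau+1}=U_\tau\oplus e\mid U_0,\dots,U_\tau\,]\ge\delta$$
whenever $U_\tau$ and $U_\tau\oplus e$ are both admissible.

### D. Tomography goals

The receiver *succeeds* if it outputs the following, up to one consistent renaming of nodes and edges:

1. the graph $\mathcal G$;
2. all states $U_0,\dots,U_n$;
3. the numbers $\gamma_e\beta(e,g)/\gamma_g$, for some nonzero constants $\gamma_e$ equal to $1$ on $\mathrm{In}(r)$.

The rescaling is unavoidable, because applying it and dividing $\alpha(i,e)$ by $\gamma_e$ changes no header.

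## III. Impulse Response Vectors in a Changing Network

As in the algebraic approach of Koetter and Médard [10], we first treat the coefficients as indeterminates. Until the last part of the proof of Theorem 3, all linear algebra is over the rational function field $\mathbb F_q(\alpha,\beta)$. We assume $C\ge\max(k,2)$.

### A. Definitions

Let $U$ be a state and let $x$ be any edge, working or not.

- The *impulse response vector* (IRV) $\mathbf t'_U(x)$ is a column indexed by $\mathrm{In}(r)$. Its entry at $f$ is the total weight of the paths from $x$ to $f$ whose edges after $x$ lie in $U$.
- The *global encoding vector* $\mathbf t_U(x)$ is the header offered to $x$. Its $i$th entry sums $\alpha(i,e_1)$ times the weight, over paths $(e_1,\dots,x)$ from $s$ whose edges before $x$ lie in $U$.
- For $y\ne x$, the scalar $N_U(x,y)$ is the total weight of the paths from $x$ to $y$ whose interior edges lie in $U$.

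Thus $\mathbf t'_U(x)$ depends only on the status of edges downstream of $x$, and $\mathbf t_U(x)$ only on those upstream. Splitting paths gives
$$\mathbf t'_U(x)=\sum_{g\in \mathrm{Out}(v)\cap U}\beta(x,g)\,\mathbf t'_U(g)\qquad (v\text{ internal},\ x\in\mathrm{In}(v)),\tag{1}$$
$$\mathbf t'_{U\oplus y}(x)-\mathbf t'_U(x)=\sigma_y\,N_U(x,y)\,\mathbf t'_U(y)\qquad(y\neq x).\tag{2}$$
For any two states $U$ and $W$,
$$T(W)-T(U)=\sum_{x\in U\triangle W}\sigma_x\,\mathbf t'_U(x)\,\mathbf t_W(x).\tag{3}$$
To obtain (3), let $u_i$ and $w_i$ indicate whether the $i$th edge of a path lies in $U$ and in $W$. Then apply, path by path, the identity
$$\prod_i w_i-\prod_i u_i=\sum_j\Big(\prod_{i<j}w_i\Big)(w_j-u_j)\Big(\prod_{i>j}u_i\Big).$$

### B. IRVs under churn

The next lemma adapts [1, Lemma 1] to vectors taken in different states.

**Lemma 1.** *Let $x_1,\dots,x_j$ be distinct edges, where $j\le k+1$, and let $W_1,\dots,W_j$ be admissible states. Then the columns $\mathbf t'_{W_i}(x_i)$ are linearly independent. If $j\le C$, so are the rows $\mathbf t_{W_i}(x_i)$.*

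**Proof:** For $i=1,\dots,j$ in turn, extend $x_i$ to a path ending at $r$. Use edges of $W_i$ that avoid the earlier paths and the later edges $x_l$. At any internal node, each other index excludes at most one outgoing edge. At least $k+1\ge j$ outgoing edges lie in $W_i$, so the extension is always possible. The resulting paths are edge-disjoint.

Set $\beta=1$ on consecutive edges of these paths and $\beta=0$ elsewhere. The columns become distinct unit vectors, so some $j\times j$ minor is a nonzero polynomial.

For rows, extend backward to $s$ in the same way. Set $\alpha(i,\cdot)$ to $1$ on the first edge of the $i$th path, and set all other $\alpha$ to $0$. $\square$

**Lemma 2.** *Suppose that (R1) and (R2) hold.*

1. *The rank of $D_\tau$ is the number of edges that change at step $\tau$. An edge $e$ changes if and only if $\mathbf t'_{U_{\tau-1}}(e)$ lies in the column space of $D_\tau$.*
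2. *If only $x$ changes, then $D_\tau=\sigma_x\mathbf t'_{U_\tau}(x)\mathbf t_{U_\tau}(x)$. Two single steps whose differences have the same row space change the same edge.*

**Proof:** The sum (3) has at most $k$ terms. By Lemma 1 their columns are independent and their rows are independent. Hence the IRVs of the changed edges form a basis of the column space of $D_\tau$. They remain independent when the IRV of any one further edge is added. This proves part 1.

The formula in part 2 is (3) with one term. The last assertion is Lemma 1 for two rows. $\square$

## IV. Blind Topology Estimation and Failure Localization

**Assumptions and justifications:**

1. *Every side has at least $k+3$ edges, and $\max(k,2)\le C\le m$.* Some degree condition is needed. If a node has one incoming and one outgoing edge, the failure of either produces the same header. We do not claim that $k+3$ is optimal.
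2. *The state process is independent of the coefficients and is $\delta$-mobile, with $\delta$ known.* Mobility makes each edge show itself. Without any changes, [1, Theorem 2] rules out blind estimation in general.

The guarantee concerns regular histories. Section VI shows that a restriction such as (R2) cannot simply be dropped. Condition (R3) is used only to tell an edge's history from its complement.

The algorithm keeps a set of *found* nodes. The edges entering found nodes are *tracked*. A tracked edge whose tail is not yet found is a *frontier* edge. For each tracked edge $e$ and generation $\tau$, the algorithm stores the status of $e$ and a column $\mathbf c_\tau(e)$, which is meant to be a rescaled IRV. It recognizes single steps by $\operatorname{rank}D_\tau=1$.

**Procedure TRACK$(e)$:** Mark step $\tau$ if $\mathbf c_{\tau-1}(e)$ lies in the column space of $D_\tau$. Divide the generations into two sets by the parity of the number of marks so far. Declare $e$ working on the larger set.

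**ALGORITHM BLIND-TOMO**

- The *inputs* are the headers, $\delta$, and $\ell\in\{4,10\}$. The number $n$ is a multiple of $40$. Put $\varepsilon=\delta^{\ell/2}$ and $n_0=\varepsilon n/(2\ell)$.

- **Step A (start).** Declare $r$ found. For each row of the header, create an edge into $r$ whose column is always the corresponding unit vector, and TRACK it.

- **Step B (read brackets).** A *bracket on $(g,g')$* consists of four consecutive single steps among the first $n/2$ steps. The first and fourth change untracked edges and have the same row space. The second and third change distinct frontier edges $g$ and $g'$, in that order.

  For each bracket, choose a position at which the first difference has a nonzero column. Take the column at that position in the sum of the first and fourth differences, and write it as
  $$\sigma_g\,a\,\mathbf c(g)+\sigma_{g'}\,a'\,\mathbf c(g'),$$
  with $\mathbf c$ evaluated after the second step. If $a$ and $a'$ are both nonzero, put $a'/a$ in a set $\mathcal R(g,g')$, initially empty in each round. If exactly one is zero, call $g$ and $g'$ *separated*.

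- **Step C (group).** Partition the frontier edges into classes, with two edges in the same class exactly when they are not separated.

- **Step D (propose).** For each class $S=\{g_1,\dots,g_d\}$ with $d\ge2$ and each $\rho\in\mathcal R(g_1,g_2)$, form a *candidate* $(S,b)$. Set $b(g_1)=1$ and $b(g_2)=\rho$. For $i\ge3$, let $b(g_i)$ be the first element of $\mathcal R(g_1,g_i)$ whose quotient by $\rho$ lies in $\mathcal R(g_2,g_i)$. Discard the candidate if there is none.

- **Step E (test).** The candidate predicts the column
  $$\hat{\mathbf c}_\tau=\sum_{g\in S\cap U_\tau}b(g)\,\mathbf c_\tau(g).$$
  A single step $\tau$ of an untracked edge *matches* it if $\hat{\mathbf c}_\tau$ spans the column space of $D_\tau$. The candidate is *refuted* if two single steps of untracked edges have the same row space and exactly one of them matches. Accept it if it is not refuted and has at least $n_0$ matches among the last $n/2$ steps.

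- **Step F (extend).** If nothing is accepted, give all frontier edges the tail $s$ and stop. Otherwise, for each class with an accepted candidate, create a found node as its common tail. For each accepted candidate, create an edge into that node with coefficients $b$ and columns $\hat{\mathbf c}_\tau$, and TRACK it. Return to Step B.

One pass through Steps B–F is a *round*. Edges are ordered by creation, and ratios by first appearance. The algorithm gives up if an instruction cannot be carried out, or if Step F creates more than $n$ edges in total. Its running time is therefore polynomial in $m$, $n$ and $\log q$.

**Theorem 3.** *Under Assumptions 1 and 2, run BLIND-TOMO with $\ell=10$. The probability that the history is regular and the receiver does not succeed is at most*
$$5m^3n\,e^{-\delta^{\ell}n/100}+\frac{(mn)^{c}}{q},\tag{4}$$
*where $c$ is an absolute constant. With $\ell=4$, expression (4) bounds the probability that the history is regular, all its states are ample, and the receiver does not succeed.*

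In particular, (4) is at most $\eta$ for some $n=O(\delta^{-\ell}\log(m/(\delta\eta)))$ and every $q\ge2(mn)^c/\eta$.

The proof uses an invariant and three lemmas. A round *starts correctly* if the following hold.

- The found nodes are true nodes. They include $r$, exclude $s$, and include every node reachable from a found node.
- The tracked edges are exactly the true edges entering found nodes. Their statuses and all assigned endpoints are correct.
- For each tracked $e$ we have $\mathbf c_\tau(e)=\gamma_e\mathbf t'_{U_\tau}(e)$ for all $\tau$, where $1/\gamma_e$ is the weight of some path from $e$ to $r$. The stored coefficients are $\gamma_e\beta(e,g)/\gamma_g$.

In such a round:

$(\ast)$ *Every edge downstream of a tracked edge is tracked and is not a frontier edge.*

An internal node is *ready* if it is not found and all its outgoing edges are tracked. A candidate $(S,b)$ is *genuine for* $e\in\mathrm{In}(v)$ if $S=\mathrm{Out}(v)$ and, for some $\lambda\neq 0$,
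$$b(g)\gamma_g=\lambda\,\beta(e,g)\qquad\text{for all }g\in S.\tag{5}$$
In that case $v$ is ready, $\lambda=\gamma_{g_1}/\beta(e,g_1)$, and (1) gives $\hat{\mathbf c}_\tau=\lambda\mathbf t'_{U_\tau}(e)$.

Call the first half of the history *rich* if, for every internal $v$, every $x\in\mathrm{In}(v)$, every $g\in\mathrm{Out}(v)$ and every third edge $g'$, it contains four consecutive single steps changing $x,g,g',x$.

**Lemma 4.** *Suppose that (R1) and (R2) hold, the first half is rich, and a round starts correctly. Then the classes in Step C are the sibling classes of the frontier. For each edge $e$ entering a ready node, exactly one candidate is genuine for $e$. Different edges have different genuine candidates.*

**Proof:** Consider a bracket on $(g,g')$, and let $W$ be the state after its second step. By Lemma 2 its first and fourth steps change the same edge $x$, with opposite signs. By $(\ast)$, neither $g$ nor $g'$ is upstream of $x$ or of the other. Thus (2) shows that the first and fourth differences sum to
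$$\pm\big(\sigma_gN_W(x,g)\,\mathbf t'_W(g)+\sigma_{g'}N_W(x,g')\,\mathbf t'_W(g')\big)\,\mathbf t_W(x).$$
The two IRVs are independent by Lemma 1. Hence $(a,a')$ is a nonzero multiple of
$$\big(N_W(x,g)/\gamma_g,\ N_W(x,g')/\gamma_{g'}\big).\tag{6}$$

If $g$ leaves $s$, then $N_W(x,g)=0$. If $g$ leaves an internal node $v$, grouping paths by the edge on which they enter $v$ gives
$$N_W(x,g)=\Lambda(g):=\sum_{f\in\mathrm{In}(v)}\mu_f\,\beta(f,g).\tag{7}$$
The polynomials $\mu_f$ do not depend on the choice of $g\in\mathrm{Out}(v)$, and they involve no coefficient of $v$. So for siblings the two entries of (6) vanish together, and siblings are never separated.

Suppose instead that $g$ and $g'$ have different tails. Name them so that the tail $v$ of $g$ is later in a topological order beginning with $s$. Take $x\in\mathrm{In}(v)$, which is untracked because $v$ is not found. In every state, $N(x,g)=\beta(x,g)\ne0$ and $N(x,g')=0$. Richness supplies a bracket that separates them. This proves the first assertion.

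Now let $v$ be ready, let $\mathrm{Out}(v)=\{g_1,\dots,g_d\}$, and let $e\in\mathrm{In}(v)$. By richness and (6), for all $i\ne j$ the set $\mathcal R(g_i,g_j)$ contains
$$\rho_{ij}=\frac{\gamma_{g_i}\,\beta(e,g_j)}{\gamma_{g_j}\,\beta(e,g_i)}.$$
When Step D uses $\rho=\rho_{12}$, the value $\rho_{1i}$ is therefore an eligible choice for $b(g_i)$.

It is the only eligible choice. Any eligible value comes from two brackets, with expressions $\Lambda$ and $\Lambda'$ of the form (7). After the factors $\gamma$ cancel, eligibility reads
$$\Lambda(g_i)\,\Lambda'(g_2)\,\beta(e,g_1)=\Lambda(g_1)\,\Lambda'(g_i)\,\beta(e,g_2),$$
with every factor nonzero. The indeterminate $\beta(e,g_1)$ does not occur in the last two factors on the right, so it divides $\Lambda(g_1)$. By (7), this forces $\mu_f=0$ for all $f\ne e$. The eligible value is then $\rho_{1i}$.

The resulting candidate satisfies (5). Conversely, (5) forces $b(g_2)=\rho_{12}$, which identifies the candidate. This value is different for different edges $e$. $\square$

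A *script* is a sequence of single changes that passes only through admissible states. By mobility, a script of length $j$ chosen at any time is carried out in the next $j$ steps with conditional probability at least $\delta^j$.

**Lemma 5.** *Let $F$ be an edge set with at most two edges on any side. From an admissible state, at most $2|F|$ repairs lead to a state from which every sequence of single changes within $F$ is a script. The repaired edges lie outside $F$, on sides that meet $F$. No repairs are needed from an ample state.*

**Proof:** A side containing $j\le2$ edges of $F$ has at least $k+1$ other edges. At least $k+1-j$ of them work, and at least $k+1$ work if the state is ample. Repair at most $j$ of them so that $k+1$ work. Each edge of $F$ lies on at most two sides, which gives the count. $\square$

The last lemma shows that every match of a false candidate is an opportunity to refute it.

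**Lemma 6.** *Consider a candidate $(S,b)$ in a round satisfying the hypotheses of Lemma 4.*

1. *If it is genuine for $e$, its matches are exactly the single steps that change $e$, and it is not refuted.*
2. *If it is not genuine and step $\tau$ matches it, then some script from $U_\tau$ of length at most $4$ would refute it. Length $2$ suffices if $U_\tau$ is ample.*

**Proof:** Part 1 follows from $\hat{\mathbf c}_\tau=\lambda\mathbf t'_{U_\tau}(e)$ and Lemmas 1 and 2.

For part 2, put $b'(g)=b(g)\gamma_g$ for $g\in S$ and $b'(g)=0$ otherwise. The prediction is a function of the state:
$$\hat{\mathbf c}(U)=\sum_{g\in S\cap U}b'(g)\,\mathbf t'_U(g).$$
Let $x$ be the edge changed at step $\tau$. Its head $u$ is an internal node that is not found. The match says that $\hat{\mathbf c}(U_\tau)=\lambda\mathbf t'_{U_\tau}(x)$ for some $\lambda\neq0$. Fix this $\lambda$ and define
$$\mathbf d(U)=\hat{\mathbf c}(U)-\lambda\,\mathbf t'_U(x),$$
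so that $\mathbf d(U_\tau)=0$.

By (2), changing any edge $h\ne x$ adds a multiple of $\mathbf t'_U(h)$ to $\mathbf d$. If $h\in\mathrm{Out}(u)$, then by $(\ast)$ it is not downstream of any edge of $S$. In that case the increment, in every state $U$, is exactly
$$\sigma_h\big(b'(h)-\lambda\beta(x,h)\big)\,\mathbf t'_U(h).\tag{8}$$

Some $y\in\mathrm{Out}(u)$ has $b'(y)\ne\lambda\beta(x,y)$. Otherwise $b'$ would be nonzero on $\mathrm{Out}(u)$, so $\mathrm{Out}(u)\subseteq S$. Since $S$ consists of siblings, this would give $S=\mathrm{Out}(u)$ and make the candidate genuine for $x$.

Make the repairs of Lemma 5 for $F=\{y\}$, and then change $y$. By (8), $\mathbf d$ cannot be zero both before and after this last change. Cut the sequence at the first state $W$ with $\mathbf d(W)\ne0$, and let $h$ be the edge just changed. Then $\mathbf d(W)$ is a nonzero multiple of $\mathbf t'_W(h)$, which is independent of $\mathbf t'_W(x)$. So $\hat{\mathbf c}(W)$ is not a multiple of $\mathbf t'_W(x)$.

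Finally, change $x$ again. This does not alter $\hat{\mathbf c}$, because $x$ is untracked, so the final step does not match. Every edge changed in between leaves $u$ or enters the head of $y$. By acyclicity, none of them equals $x$ or is upstream of $x$. Thus the final step has the same row space as step $\tau$, and it refutes the candidate.

It remains to check that $W\oplus x$ is admissible. The sides containing $y$ do not contain $x$, so they are as in $W$. Every other side has all the working edges it had in $U_{\tau-1}$. The script has at most two repairs followed by at most two further changes. $\square$

**Proof of Theorem 3:** We first analyze the run over $\mathbb F_q(\alpha,\beta)$, in which the only randomness is the history.

Call a history *valid so far* if it has satisfied (R1) and (R2) and, when $\ell=4$, all its states have been ample. Invalid histories are excluded from the event being bounded. In the trials below, we therefore count a trial as successful if the history is already invalid when it begins. We bound three bad events.

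*(i) The first half is not rich.* There are at most $m^3$ required triples $(x,g,g')$. The edges $x$ and $g$ share no side, so Lemma 5 applies to $F=\{x,g,g'\}$. It gives a script of length at most $\ell$ that ends with $x,g,g',x$. Each of the $n/(2\ell)$ blocks of $\ell$ steps in the first half thus contains this pattern with conditional probability at least $\delta^\ell$. The probability of (i) is at most $m^3e^{-\delta^\ell n/20}$.

*(ii) Some edge has fewer than $n_0$ single steps in the second half.* Divide that half into $n/\ell$ blocks of $\ell/2$ steps. By Lemma 5, each block contains a single step of a given edge with conditional probability at least $\varepsilon$. The number of such blocks dominates a binomial variable of mean $2n_0$. By the Chernoff bound, the probability of (ii) is at most $m\,e^{-\varepsilon n/80}$.

*(iii) A false candidate passes the test.* Condition on a valid, rich first half. Consider the reference run that is told the true statuses of tracked edges and accepts exactly the genuine candidates. Its candidates are determined by the first half. It has at most $m$ rounds and at most one candidate per bracket in each round, hence at most $mn$ candidates in all. Event (iii) is that one of them is not genuine, has at least $n_0$ matches in the second half, and is not refuted.

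Fix such a candidate. Whether step $\tau$ matches it is determined by $U_0,\dots,U_\tau$. Start a trial at the first match in the second half. Start each later trial at the first match at least $\ell/2$ steps after the previous start. Count only trials followed by at least $\ell/2$ further steps. Since $\ell/2\le5$, having $n_0$ matches gives at least $n_0/5-1$ trials.

By Lemma 6, each trial refutes the candidate with conditional probability at least $\varepsilon$. The probability of (iii) is therefore at most
$$mn\,e^{-\varepsilon(n_0/5-1)}\le 3mn\,e^{-\delta^\ell n/100}.$$
The three bounds sum to at most the first term of (4).

*Correctness outside these events.* Suppose that the history is valid and regular, and that none of (i)–(iii) occurs. Given correct columns, TRACK finds the changes of an edge by Lemma 2, and then its statuses by (R3). So the first round starts correctly.

Inductively, each round has the candidates of the reference run. By Lemmas 4 and 6 and the absence of (ii) and (iii), it accepts exactly the genuine ones. Step F therefore adds exactly the ready nodes and their incoming edges. By (5), each new edge $e$ satisfies the invariant with $\gamma_e=\gamma_{g_1}/\beta(e,g_1)$. Hence the next round starts correctly.

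While some internal node is not found, the topologically last such node is ready. The algorithm thus stops exactly when all internal nodes are found, and the remaining frontier edges then leave $s$. The receiver succeeds.

*Passing to $\mathbb F_q$.* Fix a history for which the symbolic run is correct as above. Header entries, IRV entries, the $N_U(x,y)$ and the $1/\gamma_e$ are polynomials of degree at most $m$. By (6), each $b(g)$ is a quotient of polynomials of degree $O(m)$. So each prediction has entries that are quotients of polynomials of degree $O(m^2)$. Ranks and linear relations can be computed by Gaussian elimination, whose intermediate entries are quotients of minors.

The run therefore tests or divides by $(mn)^{O(1)}$ nonzero quantities, each a quotient of polynomials of degree $m^{O(1)}$. By the Schwartz–Zippel lemma [11], a nonzero polynomial of degree $d$ vanishes at a uniform point with probability at most $d/q$. The coefficients are independent of the history. Hence, except with probability $(mn)^c/q$, none of these numerators and denominators vanishes. The actual run then takes the same branches as the symbolic run and succeeds. $\square$

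**Remark 1:** Theorem 3 is consistent with the hardness result [1, Theorem 3]. There the receiver holds a static set of IRVs and must write one of them as a sparse combination of the others. A bracket isolates two terms of that combination, so no sparse decoding problem arises.

**Remark 2:** Condition (R3) can be replaced by any side information that distinguishes each edge's history from its complement. For example, it is enough to know that all edges work in generation $0$.

## V. Networks with a Constant Fraction of Failed Edges

Fix a constant $0<\pi<1/2$. Implied constants in this section may depend on $\pi$ and on the constant $\theta$ below.

### A. Churn that preserves connectivity

In *guarded churn*, each step selects a uniformly random edge and redraws its status. The edge is set to failed with probability $\pi$, unless this would leave a side with fewer than two working edges. Otherwise it is set to working.

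**Corollary 7.** *Let every side have at least four edges, and let $2\le C\le m$. Run guarded churn from any state with two working edges on every side. For some $n=O(m^{10}\log m)$ and every $q$ above a fixed polynomial in $m$, the receiver succeeds in polynomial time with probability $1-O(1/m)$.*

**Proof:** Take $k=1$. Conditions (R1) and (R2) always hold, and the process is $(\pi/m)$-mobile.

Couple it with the unguarded process that has the same start, selections and coins. An edge that works in the unguarded process also works in the guarded one. In the unguarded process, the covariance of an edge's statuses at distance $j$ is at most $(1-1/m)^j$. Its fraction of working generations therefore has mean $1-\pi\pm O(m/n)$ and variance $O(m/n)$. By Chebyshev's inequality, (R3) fails with probability $O(m^2/n)$. Now apply Theorem 3 with $\ell=10$. $\square$

The stationary law of guarded churn is the product law conditioned on admissibility. Under it, each edge works with probability at least $1-\pi$ given all the others. Fixing two other edges on each side of $e$ shows that $e$ is down with probability at least $\pi(1-\pi)^4$. So the expected number of failed edges is $\Theta(m)$, even when the min-cut is four.

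### B. Independent Markov edges

Now let the edges be independent stationary two-state chains, as in Gilbert's burst model [12]. In each step, edge $e$ fails with probability $a_e$ if it is working and recovers with probability $b_e$ if it is down. Assume that $a_e,b_e\in[\theta/m,1/m]$ for a constant $\theta>0$, and that $a_e/(a_e+b_e)\le\pi$. The individual rates are unknown to the receiver.

**Corollary 8.** *There is an absolute constant $c'$ with the following property. Let every side have at least $c'\log m$ edges, and let $\max(2,\log_2m)\le C\le m$. For some $n=O(m^4\log m)$ and every $q$ above a fixed polynomial in $m$, the receiver succeeds in polynomial time with probability $1-O(1/m)$.*

**Proof:** Take $k=\lceil\log_2m\rceil$. A given edge is the only one to change with probability at least $(\theta/m)(1-1/m)^{m-1}$, so the process is $\theta/(3m)$-mobile.

More than $k$ edges change in a step with probability at most $1/(k+1)!=m^{-\omega(1)}$. In each generation the edges work independently, each with probability above $1/2$. For large $c'$, the Chernoff bound shows that a given side has fewer than $k+3$ working edges with probability at most $m^{-7}$. A union bound gives (R2) and ampleness of every state with probability $1-O(1/m)$.

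Covariances decay as $(1-a_e-b_e)^j$, so (R3) follows from Chebyshev's inequality as before. Apply Theorem 3 with $\ell=4$. $\square$

## VI. Lower Bound for Memoryless Failures

We now show that memoryless failures can conceal an arbitrary subnetwork. The argument is the usual one for the near-uniformity of random subset sums (see [13]).

Let $\mathcal K_1$ and $\mathcal K_2$ be acyclic networks from a node $u$ to a node $v$. Form $\mathcal G_i$ from $\mathcal K_i$ by adding $C$ edges from $s$ to $u$, a bundle of $w$ parallel edges from $u$ to $v$, and $C$ edges from $v$ to $r$.

**Theorem 9.** *Let each edge fail with probability $p$, independently across edges and generations. With private random coefficients, the laws of $n$ received headers in $\mathcal G_1$ and $\mathcal G_2$ have total variation distance at most*
$$n\,q^{C^2/2}\,e^{-p(1-p)w/2}.$$

**Proof:** The $C\times C$ transform from $\mathrm{In}(u)$ to $\mathrm{Out}(v)$ is $B+B_i$, where $B_i$ is contributed by $\mathcal K_i$ and
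$$B=\sum_{\text{working bundle edges }e}\mathbf y_e\mathbf x_e .$$
Here the row $\mathbf x_e$ holds the coefficients for $e$ at $u$, and the column $\mathbf y_e$ holds those at $v$. Given all coefficients, the matrices $B$ of different generations are independent of each other and of the remaining edges. If they were uniform, the headers would have the same law in both networks.

Let $\Delta$ be the distance of $B$ from uniform, given the coefficients. Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. The Cauchy–Schwarz inequality and Parseval's identity give
$$4\Delta^2\le\sum_{A\ne0}\ \prod_{e}\big|p+(1-p)\,\psi(\mathbf x_eA\mathbf y_e)\big|^2,$$
where $A$ ranges over $C\times C$ matrices and $e$ over the bundle.

For $A\ne0$ we have $\mathbb E\,\psi(\mathbf x_eA\mathbf y_e)=\Pr[A\mathbf y_e=0]\le1/2$. So each factor has expectation at most $1-p(1-p)$, and the factors are independent. It follows that $\mathbb E\,\Delta\le\frac12q^{C^2/2}e^{-p(1-p)w/2}$. Replacing all $n$ matrices $B$ by uniform ones costs at most $n\,\mathbb E\,\Delta$ in each network. $\square$

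Take $p=1/4$, $w=\Theta(m)$, $C=\Theta(\log m)$ and $q=m^{O(1)}$. Choose non-isomorphic $\mathcal K_1$ and $\mathcal K_2$, and choose the constants, so that both networks meet the degree condition of Corollary 8. Distinguishing them with constant advantage then takes $e^{\Omega(m)}$ memoryless generations. With $a_e=1/(3m)$ and $b_e=1/m$, each individual header has exactly the same law as before, yet $O(m^4\log m)$ generations determine the whole network.

## VII. Conclusion and Future Work

Under gradual churn, and with the connectivity assumed above, a receiver can learn an acyclic RLNC network and its failure history from headers alone. The order in which the headers arrive supplies the information that common randomness supplied in earlier work. Three questions remain.

1. Independent failures of constant probability in a large bounded-degree network violate (R1), and some changes become invisible. Is blind tomography still possible in polynomial time?
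2. What is the optimal exponent of $1/\delta$ in the number of generations?
3. Our analysis covers erasures only. Can it be extended to headers that also suffer additive or adversarial errors?
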